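# Depth Under Perturbation: From Neural Collapse to Logarithmic Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In the deep unconstrained features model (UFM) with cross-entropy loss, neural collapse competes with low-rank solutions for the limit of gradient flow. Garrod, Keating and Thrampoulidis used Hadamard initialization to show that both kinds of solution can be stable. We ask where a *typical* Hadamard trajectory ends. Take arbitrary initial singular values, of any size, and perturb their logarithms by independent Laplace noise of size $\delta$. For $K$ classes and every depth $L\ge2$, we prove that the limit has rank $O(\delta^{-2}\log K)$ with high probability. This is sharp up to a factor $\log^2(2/\delta)$. For fixed $\delta$ and $L$, the resulting margin is within a polylogarithmic factor of the global optimum of the non-convex max-margin problem. We also find the exact threshold, $\frac{L+1}{L-1}(2K\log K)^{-1/2}$, at which Gaussian noise destroys neural collapse, and we show that small initialization selects a hypercube by a greedy rule.

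## 1. Introduction

Neural collapse (NC) is the tendency of a trained classifier to place its $K$ classes at the vertices of a regular simplex (Papyan et al., 2020). In the shallow UFM, every positive Hadamard initialization leads to NC (Garrod et al., 2025).

Garrod et al. (2026) showed that depth changes this. Deep neural collapse (DNC), of rank $K-1$, remains a local optimum, but a cross-polytope of rank $K/2$ becomes stable as well. Near the origin, a "rich-get-richer" effect favors the larger singular values. Their simulations for $K=16$ reach a range of ranks, with higher ranks from larger initializations. The smallest rank that can fit the data in this framework is $\log_2K$.

The existence of a stable solution says little about whether training finds it. The range from $\log_2K$ to $K-1$ is exponentially wide, and a small-norm expansion cannot say what happens from a large initialization. *How precisely must an initialization be tuned for gradient flow to reach a given rank? And how good is the solution reached without such tuning?*

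### 1.1 Contributions

We answer both questions for the Hadamard dynamics, at every depth $L\ge2$.

**Typical limits: noise forces logarithmic rank.** After relative noise of size $\delta$, only $O(\delta^{-2}\log K)$ singular values diverge, whatever the unperturbed initialization and its scale (Theorem 3.2). Gradient flow then approximates the global maximum margin to a polylogarithmic factor (Proposition 3.4). DNC misses it by a power of $K$.

**Exceptional limits: high rank requires precision.** We determine the noise threshold for DNC, including its constant (Theorem 4.1), and use the same analysis to show that the rank bound is nearly attained (Theorem 4.2). For small initialization we identify the limit exactly (Theorem 4.3). It is a hypercube, which is not a softmax code once $K\ge8$.

### 1.2 Related Work

Súkeník et al. (2024) and Garrod & Keating (2024) proved that low-rank solutions beat DNC in regularized deep UFMs. The closest work is Garrod et al. (2026), from which we take the reduced dynamics. It establishes local stability of two directions and follows one symmetric family of trajectories. We know of no earlier bound below $K-1$ on the limiting rank from a general random Hadamard initialization, and no comparison of its margin with the global optimum.

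The reduced dynamics are those of a deep diagonal network, and the integrated form in Proposition 2.1(i) is the usual mirror-flow identity (Woodworth et al., 2020; Moroshko et al., 2020). That literature describes incremental learning from small initialization (Gissin et al., 2020; Pesme & Flammarion, 2023; Zhao et al., 2026), to which Theorem 4.3 belongs, and joint limits of large scale and high accuracy (Moroshko et al., 2020). Our main theorem takes no limit in the scale. It is a smoothed analysis in the sense of Spielman & Teng (2004).

The proof borrows random approximation from margin bounds (Schapire et al., 1998; McAllester, 1999), the sampling argument of Karger et al. (1995), and random parity tests from Kushilevitz et al. (2000). Code sparsifiers (Khanna et al., 2024; Basu et al., 2026) give a related compression. Listing their generators takes order $\delta^{-2}\log^2K$ bits, whereas our sketch needs $O(\delta^{-2}\log K)$ bits given a suitable basis.

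## 2. Background

**Deep UFM.** With $n$ samples per class and width at least $K$, the logit matrix is $Z=W_L\cdots W_1H_1\in\mathbb R^{K\times nK}$. All factors follow gradient flow on the unregularized cross-entropy loss. Throughout,
$$L\ge2,\qquad K=2^m,\qquad \beta=\frac{L-1}{L+1}\in[\tfrac13,1).$$
The letters $c,C$ denote positive absolute constants.

**Hadamard dynamics.** Index the modes $u$ and the class differences $j$ by the nonzero vectors of $\mathbb F_2^m$. Put $\chi_u(j)=(-1)^{u\cdot j}$ and $\Psi_{uj}=1-\chi_u(j)$. Let $\Phi$ be the Sylvester Hadamard matrix. By Theorem 4.2 of Garrod et al. (2026), a balanced Hadamard initialization keeps the form $Z=\Phi\,\mathrm{diag}(0,a)\,\Phi^T\otimes1_n^T$, and after a rescaling of time,
$$\dot a_u=a_u^{1+\beta}(\Psi P)_u,\qquad P_j=\frac{e^{-(\Psi a)_j}}{D},\qquad D=1+\sum_je^{-(\Psi a)_j}.\tag{1}$$
The singular values of $Z$ are $K\sqrt n\,a_u$, and $(\Psi a)_j$ is the margin between classes that differ by $j$. Setting $P_0=1/D$ makes $P$ a probability distribution on $\mathbb F_2^m$. DNC means that $\hat a=a/\|a\|_1$ tends to the uniform vector.

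We always assume that $a(0)\ge0$ has support spanning $\mathbb F_2^m$, which is necessary to fit the data. Write $\xi_u=a_u(0)^{-\beta}\in(0,\infty]$.

**Proposition 2.1.** *Every such trajectory has the following properties.*

*(i) There is $\Lambda\in(0,\infty)^{K-1}$ with $\Psi\Lambda\le\xi$ such that $a_u(t)\to\infty$ exactly when $(\Psi\Lambda)_u=\xi_u$. The other modes stay bounded.*

*(ii) The limit $\hat a^\infty=\lim_{t\to\infty}\hat a(t)$ exists, and $M=\min_j(\Psi\hat a^\infty)_j>0$. Every $u$ in its support has $u\cdot j=1$ for some $j$ attaining $M$.*

See App. A.1 for the proof. The **limiting rank** is $r=|\mathrm{supp}\,\hat a^\infty|$. Since $M>0$, this support spans $\mathbb F_2^m$, so $r\ge m$.

## 3. Typical Limits of Gradient Flow

### 3.1 A Little Noise Forces Logarithmic Rank

*How much randomness is enough to avoid the high-rank solutions?* We need only that the upper tail of each singular value does not fall too abruptly.

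**Definition 3.1 (Spread).** For $0<\delta\le1$ and $\varepsilon\ge0$, a nonnegative random variable $A$ is *$(\delta,\varepsilon)$-spread* if
$$\Pr(A\ge e^{-\delta}t)\le2\Pr(A\ge t)+\varepsilon\qquad\text{for all }t>0.$$

**Theorem 3.2.** *Let the $a_u(0)$ be independent and $(\delta,\varepsilon)$-spread, not necessarily identically distributed, and let*
$$R\ge C\left(\frac{\log K}{\delta^2}+\varepsilon K\right).$$
*With probability at least $1-3e^{-cR}$, simultaneously for all $\mu>0$, the trajectory of Eq. (1) from $\mu a(0)$ has fewer than $R$ unbounded modes. In particular, $r<R$.*

See App. A.2 for the proof, and App. A.3 for the following cases.

**Corollary 3.3.** *Let $\bar a\ge0$ be any vector with spanning support, let $0<\delta\le1$, and let the $G_u$ be independent. Each bound below holds with probability at least $1-1/K$, simultaneously for all $\mu>0$.*

| Initialization $a_u(0)$ | Law of $G_u$ | Bound on $r$ |
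|---|---|---|
| $\mu\bar a_ue^{\delta G_u}$ | Laplace, density $\frac12e^{-\lvert x\rvert}$ | $C\delta^{-2}\log K$ |
| $\mu\bar a_ue^{\delta G_u}$ | standard Gaussian | $C\delta^{-2}\log^2K$ |
| $\mu\lvert G_u\rvert^{L+1}$ | standard Gaussian | $C\log^3K$ |
| $\mu G_u$ | uniform on $[0,1]$ | $CK^{2/3}\log^{1/3}K$ |

For fixed $\delta$, the first row gives $r=\Theta(\log K)$. This holds even if $\mu\bar a$ is an exact DNC solution of huge norm, where the small-norm expansion never applies. The third row corresponds to Gaussian singular values in the layers. The last is the law used in Figure 4 of Garrod et al. (2026).

### 3.2 The Mechanism: Surviving Modes Are Contact Points

A vector $\Lambda\ge0$ defines a weighted binary linear code, in which the message $u$ has codeword $(u\cdot j)_j$ and weight $\frac12(\Psi\Lambda)_u$. By Proposition 2.1, training produces a function $\Psi\Lambda$ lying below the random obstacle $\xi$. A mode survives only where the two touch.

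A function chosen in advance is unlikely to approach the obstacle in many places without crossing it somewhere. The function $\Psi\Lambda$ depends on the obstacle in a complicated way. However, we show that $O(\delta^{-2}\log K)$ bits describe it well enough for this argument, and each contact uses up a constant number of those bits. We therefore never need to follow the trajectory.

### 3.3 The Limit Has Nearly Optimal Margin

Let $p=2/(L+1)$, and let $\gamma(Z)$ be the smallest margin of $Z$ divided by the Schatten quasi-norm $\|Z\|_{S_p}$. Maximizing $\gamma$ is the max-margin problem of the deep UFM, because the least total squared norm of factors with product $Z$ is $(L+1)\|Z\|_{S_p}^p$ (Shang et al., 2020). Let $\gamma^*$ be the optimum over **all** logit matrices, and let $\gamma_\infty$ be the value in the direction $\hat a^\infty$.

**Proposition 3.4.** *Every trajectory satisfies the first inequality below, while DNC satisfies the second:*
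$$\frac{\gamma_\infty}{\gamma^*}\ge\frac1{m\,r^{(L-1)/2}},\qquad\qquad\frac{\gamma_{\rm DNC}}{\gamma^*}\le\frac{m^{(L+1)/2}}{(K-1)^{(L-1)/2}}.$$

See App. A.4. With Laplace noise of fixed size and at fixed depth, gradient flow thus loses at most a factor $O(\log^{(L+1)/2}K)$, although the landscape contains polynomially worse local optima.

## 4. The Precision Needed for High Rank

### 4.1 Neural Collapse Has a Sharp Noise Threshold

We now start at DNC and ask how much noise it tolerates.

**Theorem 4.1.** *Fix $\tau>0$. Let $a_u(0)=\mu e^{\delta G_u}$ with independent standard Gaussian $G_u$ and*
$$\delta=\tau\cdot\frac{L+1}{L-1}\cdot\frac1{\sqrt{2K\log K}}.$$
*With probability tending to one as $K\to\infty$:*

*(i) if $\tau>1$, the trajectory fails to converge to DNC for every $\mu>0$;*

*(ii) if $\tau<1$, it converges to DNC for every $\mu\ge\mu_1$, where $\mu_1$ depends only on $\tau$.*

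See App. A.5. A relative perturbation $\delta$ of $a_u$ is a perturbation $\delta/(L+1)$ of each layer. Measured in the layers, the threshold is $1/\big((L-1)\sqrt{2K\log K}\big)$. This gives the exact rate at which depth reduces the noise tolerance of DNC.

### 4.2 The Rank Bound Is Nearly Attained

Smaller simplices tolerate more noise. Products of them give a converse to Theorem 3.2.

**Theorem 4.2.** *For every $K=2^m$ and $0<\delta\le1$ there is $\bar a\ge0$, with spanning support, such that $a_u(0)=\bar a_ue^{\delta G_u}$ with Laplace noise gives*
$$\mathbb E\,r\ge c\min\left\{K,\ \frac{\log K}{\delta^2\log^2(2/\delta)}\right\}.$$

See App. A.6. Theorem 3.2 gives $\mathbb E\,r\le C\min\{K,\delta^{-2}\log K\}$ for every $\bar a$. Up to logarithms, reaching rank $r$ therefore requires relative precision $r^{-1/2}$, and this precision suffices.

### 4.3 Small Initialization Selects a Hypercube

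Given $\bar a>0$ with distinct entries, scan the modes in decreasing order of $\bar a_u$. Keep a mode if it is linearly independent over $\mathbb F_2$ of those already kept. Call the resulting basis $\mathcal B$.

**Theorem 4.3.** *For all sufficiently small $\epsilon>0$, the trajectory from $\epsilon\bar a$ satisfies $\hat a^\infty=\frac1m1_{\mathcal B}$.*

See App. A.7. The limiting mean logits are proportional to the Gram matrix of the hypercube $\{\pm1\}^m$. The minimal rank is thus reached already at $L=2$, and the scale condition in Theorem 4.1(ii) cannot be dropped.

**Comparison with softmax codes.** A softmax code maximizes, over unit vectors, the least distance from a point to the convex hull of the others (Jiang et al., 2024). For the normalized hypercube this distance is $2/m$. For $m\ge3$, replace three of its coordinates by a square antiprism, whose eight unit vectors can have all inner products below $1/3$. After a slight rescaling of the two factors, all inner products are below $1-2/m$, so the distance exceeds $2/m$. The limit in Theorem 4.3 is therefore not a softmax code for $K\ge8$.

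## 5. Conclusion

Under Hadamard initialization, high-rank solutions of the deep UFM can be stable, but reaching them requires fine tuning. A fixed amount of relative noise leads to logarithmic rank and nearly optimal margin, from any starting point and at any scale. A natural next question is whether a similar contact principle holds when the singular vectors rotate.

**Limitations.** Our perturbations preserve balancedness and the Hadamard singular vectors. The results do not cover entrywise Gaussian weights, and we do not claim that the limits are local optima of the full problem. The bounds concern infinite training time. A factor $\log^2(2/\delta)$ separates Theorems 3.2 and 4.2, and the last three rows of Corollary 3.3 need not be sharp.

## References

- Basu, Kothari, Meka, Tudose (2026). Optimal sparsifiers for abelian Cayley graphs. arXiv:2607.08261.
- Garrod, Keating (2024). The persistence of neural collapse despite low-rank bias. arXiv:2410.23169.
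- Garrod, Keating, Thrampoulidis (2025). Diagonalizing the softmax: Hadamard initialization for tractable cross-entropy dynamics. arXiv:2512.04006.
- Garrod, Keating, Thrampoulidis (2026). The implicit bias of depth: from neural collapse to softmax codes. arXiv:2605.23087.
- Gissin, Shalev-Shwartz, Daniely (2020). The implicit bias of depth: how incremental learning drives generalization. ICLR.
- Ji, Telgarsky (2020). Directional convergence and alignment in deep learning. NeurIPS.
- Jiang et al. (2024). Generalized neural collapse for a large number of classes. ICML.
- Karger, Klein, Tarjan (1995). A randomized linear-time algorithm to find minimum spanning trees. J. ACM.
- Khanna, Putterman, Sudan (2024). Code sparsification and its applications. SODA.
- Kushilevitz, Ostrovsky, Rabani (2000). Efficient search for approximate nearest neighbor in high dimensional spaces. SIAM J. Comput.
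- Lyu, Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. ICLR.
- McAllester (1999). Some PAC-Bayesian theorems. Machine Learning.
- Moroshko et al. (2020). Implicit bias in deep linear classification: initialization scale vs training accuracy. NeurIPS.
- Papyan, Han, Donoho (2020). Prevalence of neural collapse during the terminal phase of deep learning training. PNAS.
- Pesme, Flammarion (2023). Saddle-to-saddle dynamics in diagonal linear networks. NeurIPS.
- Schapire, Freund, Bartlett, Lee (1998). Boosting the margin. Ann. Statist.
- Shang et al. (2020). A unified scalable equivalent formulation for Schatten quasi-norms. Mathematics.
- Spielman, Teng (2004). Smoothed analysis of algorithms. J. ACM.
- Súkeník, Lampert, Mondelli (2024). Neural collapse versus low-rank bias: is deep neural collapse really optimal? NeurIPS.
- Woodworth et al. (2020). Kernel and rich regimes in overparametrized models. COLT.
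- Zhao, Wang, Yang, Bai, Zhang (2026). Gradient flow dynamics and implicit bias of diagonal linear networks under infinitesimal initialization. arXiv:2607.12332.

## A. Proofs

### A.1 Proof of Proposition 2.1

Since $0\le(\Psi P)_u\le Ke^{-2a_u}$, the solution exists for all time and each $a_u$ is nondecreasing. Zero modes stay zero. For the other modes, Eq. (1) integrates to
$$a_u(t)^{-\beta}=\xi_u-(\Psi\Lambda(t))_u,\qquad\Lambda(t)=\beta\int_0^tP(t')\,dt'.\tag{2}$$
Each $j$ has $u\cdot j=1$ for some $u$ with $\xi_u<\infty$, and then $2\Lambda_j(t)\le\xi_u$. So $\Lambda(t)$ increases to a finite positive limit, which proves (i).

If a margin $(\Psi a)_j$ stayed bounded, then $P_j$ would be bounded below, since $D\le K$. This would force $\Lambda_j=\infty$. Hence all margins diverge.

We use the following published result. Let the $f_j$ be homogeneous polynomials of a common positive degree. Suppose $\alpha(t)$ follows gradient flow on $\sum_je^{-f_j(\alpha)}$ and this loss falls below $1$. Then $\alpha/\|\alpha\|_2$ converges (Ji & Telgarsky, 2020), and its limit is a positive multiple of a KKT point of $\min\frac12\|\alpha\|_2^2$ subject to $f_j\ge1$ (Lyu & Li, 2020).

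Set $a_u=\alpha_u^{L+1}$ and $f_j=(\Psi a)_j$. Eq. (1) is this gradient flow with its speed multiplied by $1/((L+1)^2D)$, a factor bounded above and below. So $\hat a^\infty$ exists and $M>0$. At the KKT point, $\alpha_u=(L+1)\alpha_u^L(\Psi\lambda)_u$, with $\lambda\ge0$ supported on the smallest margins. Thus $\alpha_u>0$ implies $(\Psi\lambda)_u>0$, which proves (ii). ∎

### A.2 Proof of Theorem 3.2

Call $\{u:g(u)=\xi_u\}$ a *contact set* if $g=\Psi\Lambda\le\xi$ for some finite $\Lambda\ge0$. Let $\mathcal S$ be a largest contact set, with ties broken by a fixed rule. Rescaling $\xi$ does not change its contact sets. By Proposition 2.1, it suffices to bound $\Pr(|\mathcal S|\ge R)$.

**Step 1: a test function.** Put $\eta=\delta/3\le\beta\delta$ and $q=5/\eta$. For $x\ge0$ define
$$\phi(x)=\min(1,x^q),\qquad\psi(x)=\phi(x)-3\phi(e^{-\eta}x)\ge-2.$$
We claim that for every fixed $h>0$,
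$$\mathbb E\,(3/2)^{\psi(h/\xi_u)}\le1+\varepsilon/2.\tag{3}$$

For $y>0$, let $I_y=1\{\xi_u\le y\}-3\cdot1\{\xi_u\le e^{-\eta}y\}$. Put $p_0=\Pr(\xi_u\le e^{-\eta}y)$ and $p_1=\Pr(e^{-\eta}y<\xi_u\le y)$. The spread condition gives $p_1\le p_0+\varepsilon$, so
$$\mathbb E\,(3/2)^{I_y}=1+\tfrac12p_1-\tfrac59p_0\le1+\varepsilon/2.$$
Now $\psi(h/\xi_u)$ is the average of $I_y$ over $y=hU^{-1/q}$, with $U$ uniform on $(0,1)$. Jensen's inequality gives Eq. (3).

**Step 2: a basis from half of the modes.** Assign each mode to a set $A$ or a set $B$ by an independent fair coin. Scan the modes with $\xi_u<\infty$ in increasing order of $\xi_u$, breaking ties by index. Call a mode *exceptional* if it lies outside the span of the earlier modes of $A$. Let $X$ be the number of exceptional modes.

Given $\xi$, whether a mode is exceptional depends only on earlier coins. At most $m$ exceptional modes lie in $A$. Hence, for integers $N\ge4m$,
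$$\Pr(X\ge N)\le\Pr(\mathrm{Bin}(N,\tfrac12)\le m)\le e^{-N/8}.\tag{4}$$

Let $v_1,\dots,v_k$ be the exceptional modes in $A$, let $V$ be their span, and put $\theta_i=\xi_{v_i}$. These data depend only on $A$ and $(\xi_u)_{u\in A}$. For nonzero $u\in V$, let $\theta(u)$ be the largest $\theta_i$ such that $v_i$ occurs in the expansion of $u$. Every non-exceptional mode with finite $\xi_u$ lies in $V$ and satisfies $\theta(u)\le\xi_u$.

**Step 3: a bound for all sketches.** Apply Lemma A.1 to $(v_i,\theta_i)$ and $q$, obtaining functions $h_\omega$ and weights $\pi(\omega)$. Define
$$T(\omega)=\sum_{u\in B\cap V}\psi\big(h_\omega(u)/\xi_u\big),\qquad Y=\sum_\omega\pi(\omega)(3/2)^{T(\omega)}.$$
Given $A$ and $(\xi_u)_{u\in A}$, the variables $(\xi_u)_{u\in B}$ are independent with their original laws. So Eq. (3) gives $\mathbb EY\le e^{\varepsilon K/2}$. Moreover, for every $\omega$,
$$T(\omega)\log\tfrac32\le\log Y+\log(1/\pi(\omega)).\tag{5}$$

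**Step 4: counting contacts.** Fix $\xi$ and the coins, and let $g$ have contact set $\mathcal S$. Since $g(v_i)\le\theta_i$, Lemma A.1 supplies a random $\omega$ for this $g$. Write $g^+(u)=\max(g(u),\theta(u))$.

Let $u\in B\cap V$ be non-exceptional with $\xi_u<\infty$. Then $g^+(u)\le\xi_u$, so parts (b) and (c) of the lemma give
$$\mathbb E_\omega\,\psi\big(h_\omega(u)/\xi_u\big)\ge\Big(\frac1{2e}-9e^{-5}\Big)\Big(\frac{g^+(u)}{\xi_u}\Big)^q\ge\frac1{10}\Big(\frac{g^+(u)}{\xi_u}\Big)^q.$$
The right side is nonnegative, and it equals $1/10$ if $u\in\mathcal S$. Exceptional modes contribute at least $-2$, and modes with $\xi_u=\infty$ contribute $0$. Therefore
$$\mathbb E_\omega T(\omega)\ge\tfrac1{10}\big(|\mathcal S\cap B|-X\big)-2X.$$
Averaging Eq. (5) and using part (a) of the lemma yields
$$|\mathcal S\cap B|\le21X+25\max(\log Y,0)+C'm/\delta^2.\tag{6}$$

**Step 5: probabilities.** Take the constant in the theorem large enough. By Eq. (6), the event $|\mathcal S|\ge R$ implies one of the following.

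- $|\mathcal S|\ge R$ and $|\mathcal S\cap B|\le|\mathcal S|/4$. Since $\mathcal S$ is independent of the coins, this has probability at most $e^{-R/8}$.
- $X\ge R/300$. By Eq. (4), this has probability at most $e^{-R/2400}$.
- $\log Y\ge R/300$. By Markov's inequality, this has probability at most $e^{\varepsilon K/2-R/300}\le e^{-R/600}$.

Summing the three bounds completes the proof. ∎

### A.3 Proof of Corollary 3.3

Spread is invariant under scaling, and the zero variable is spread.

The Laplace law has hazard rate at most $1$. So the first row is $(\delta/2,0)$-spread.

The Gaussian tail $Q(x)=\Pr(G\ge x)$ has hazard rate at most $1+\max(x,0)$. Put $x_0=\sqrt{2\log(2K)}$ and $d_0=\log2/(x_0+2)$. Then $Q(x)\le2Q(x+d_0)$ for $x\le x_0$, and $2Q(x)\le1/K$ for $x\ge x_0$. Hence the second row is $(d_0\delta,1/K)$-spread.

For the third row take $\delta'=d_0/x_0$. For $0\le x\le x_0$ we have $e^{\delta'/(L+1)}x\le x+d_0$, so this row is $(\delta',1/K)$-spread.

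The uniform law is $(\delta',\delta')$-spread for every $\delta'\in(0,1]$. We take $\delta'=(m/K)^{1/3}$.

Now apply Theorem 3.2, enlarging $C$ so that $3e^{-cR}\le1/K$. ∎

### A.4 Proof of Proposition 3.4

Let $S=I_K-\frac1K1_K1_K^T$. If all margins of $Z$ are at least $1$, summing them gives
$$n(K-1)\le\langle Z,S\otimes1_n^T\rangle\le\sqrt n\,\|Z\|_{S_1}\le\sqrt n\,\|Z\|_{S_p}.$$
Thus $\gamma^*\le1/((K-1)\sqrt n)$.

Among the indices attaining $M$, choose a basis $j_1,\dots,j_l$ of their span. By Proposition 2.1(ii), each $u$ in the support of $\hat a^\infty$ has $u\cdot j_i=1$ for some $i$. Hence
$$2=2\|\hat a^\infty\|_1\le\sum_i(\Psi\hat a^\infty)_{j_i}\le mM.$$
Hölder's inequality gives $\|\hat a^\infty\|_p\le r^{(L-1)/2}$. Therefore
$$\gamma_\infty=\frac{M}{K\sqrt n\,\|\hat a^\infty\|_p}\ge\frac2{K\sqrt n\,m\,r^{(L-1)/2}}\ge\frac{\gamma^*}{m\,r^{(L-1)/2}}.$$

For the second claim, $\gamma_{\rm DNC}=n^{-1/2}(K-1)^{-(L+1)/2}$. Equal weights on a basis give $\gamma^*\ge2/(K\sqrt n\,m^{(L+1)/2})$. Dividing and using $K\le2(K-1)$ finishes the proof. ∎

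### A.5 Proof of Theorem 4.1

Apply Lemma A.3 with $w_u=\beta\delta G_u=\tau G_u/\sqrt{2K\log K}$. In probability, $\|w\|_2\to0$.

Let $G_0$ be a further independent standard Gaussian. The variables $K^{-1/2}(G_0+\sum_u\chi_u(j)G_u)$ are independent standard Gaussians, by orthogonality of $\Phi/\sqrt K$. Hence $\min_j\hat w_j\to-\tau$ in probability. In the notation of Lemma A.2, it follows that
$$\min_jz_j(0)\to-\tau,\qquad\rho(0)\to0,\qquad\bar\mu(0)/\mu\to1$$
in probability. None of these quantities depends on $\mu$.

If $\tau>1$, Lemma A.2(i) excludes DNC. If $\tau<1$, apply Lemma A.2(ii) with $\kappa=(1-\tau)/4$ and take $\mu_1=2\mu_0$. ∎

### A.6 Proof of Theorem 4.2

Take $\rho_0,\mu_0$ from Lemma A.2 with $\kappa=1/4$, and put $\mu=2\mu_0$.

**One block.** Consider $N=2^k$ classes and $a_u(0)=\mu e^{\delta G_u}$. With probability at least $3/4$ we have $\|G\|_2^2\le8N$. Given the absolute values of the $G_u$, their signs are independent and uniform. By Hoeffding's inequality and a union bound, with probability at least $3/4$,
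$$\min_j\sum_u\chi_u(j)G_u\ge-\|G\|_2\sqrt{2\log(4N)}.$$
By Lemmas A.2 and A.3, there is therefore an absolute constant $c_0\in(0,1)$ such that, if $\delta^2k2^k\le c_0$, this system converges to DNC with probability at least $1/2$. For $k=1$ it always does.

**Many blocks.** Let $k$ be the largest integer in $[1,m]$ with $\delta^2k2^k\le c_0$, or $k=1$ if there is none. Split the $m$ coordinates into $\lfloor m/k\rfloor$ blocks of size $k$ and some singletons. Put $\bar a_u=\mu$ if $u$ is supported in one block, and $\bar a_u=0$ otherwise.

Then $(\Psi a)_j$ is a sum over the blocks, so $P$ is a product distribution. Each block therefore follows its own copy of Eq. (1).

The support of $\hat a^\infty$ spans $\mathbb F_2^m$, so it contains a mode of every block. If a block converges to its own DNC, its modes are asymptotically equal, and all of them lie in this support. Thus
$$\mathbb E\,r\ge\tfrac12\lfloor m/k\rfloor(2^k-1)\ge\frac{m2^k}{8k}.$$
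If $k=m$, this is $K/8$. Otherwise $\delta^2(k+1)2^{k+1}>c_0$, so $2^k\ge c_0/(4k\delta^2)$. Since $k\le C\log(2/\delta)$, the claim follows. ∎

### A.7 Proof of Theorem 4.3

Put $\bar\xi_u=\bar a_u^{-\beta}$, and define
$$X_u(s)=\epsilon^\beta\,a_u(s\epsilon^{-\beta}/\beta)^{-\beta}.$$
Then $X_u(0)=\bar\xi_u$ and $X_u'=-(\Psi P)_u\in[-2,0]$. Any sequence $\epsilon\to0$ has a subsequence along which $X$ converges locally uniformly to a nonnegative, nonincreasing function $X^0$. We work along such a subsequence. Let $V(s)$ be the span of $\{u:X_u^0(s)=0\}$.

**Modes inside $V(s)$ stop.** Suppose $u=u_1+\dots+u_l$ with $X^0_{u_i}(s)=0$. Since $\Psi_{uj}\le\sum_i\Psi_{u_ij}$ for every $j$,
$$0\le X_u(s)-X_u(\infty)\le\sum_iX_{u_i}(s)\to0.$$

**Modes outside $V(s)$ move at unit speed.** Let $u\notin V(s)$, and choose $j_0\perp V(s)$ with $u\cdot j_0=1$. Every $v\notin V(s)$ has $X_v^0(s)>0$, so $a_v=O(\epsilon)$ up to rescaled time $s$. Only these modes contribute to $(\Psi a)_{j+j_0}-(\Psi a)_j$. Hence $P_{j+j_0}=(1+O(\epsilon))P_j$ for all $j\in\mathbb F_2^m$ on this interval. It follows that
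$$(\Psi P)_u=2\sum_{j:\,u\cdot j=1}P_j=1+O(\epsilon),\qquad\text{so}\qquad X_u^0(s)=\bar\xi_u-s.$$

**The greedy rule.** Let $s_u$ be the first time at which $u\in V(s)$. The two observations, with continuity, give
$$s_u\le\bar\xi_u,\qquad X^0_u(s)=\bar\xi_u-\min(s,s_u),\qquad X_u(\infty)\to\bar\xi_u-s_u.$$
The first two relations show that $V(s)$ is exactly the span of $\{v:\bar\xi_v\le s\}$.

A mode $u\notin\mathcal B$ lies in the span of modes with strictly smaller $\bar\xi$. So $s_u<\bar\xi_u$, and $X_u(\infty)>0$ eventually along the subsequence. Since the original sequence was arbitrary, all modes outside $\mathcal B$ are bounded for all sufficiently small $\epsilon$.

The support of $\hat a^\infty$ spans, so it equals $\mathcal B$. Its margins are twice the nonempty subset sums of its entries. Proposition 2.1(ii) then forces every entry to equal the smallest one. ∎

### A.8 Supporting Lemmas

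**Lemma A.1 (Sketch).** *Let $v_1,\dots,v_k\in\mathbb F_2^m$ be linearly independent with span $V$. Let $\theta_i\in(0,\infty)$ and $q\ge1$, and define $\theta(u)$ as in App. A.2. There are countably many functions $h_\omega:V\setminus\{0\}\to(0,\infty)$ and positive weights $\pi(\omega)$ summing to one, depending only on these data, with the following property.*

*For every $g=\Psi\Lambda$ with $\Lambda\ge0$ and $g(v_i)\le\theta_i$ for all $i$, there is a random $\omega$ such that, with $g^+(u)=\max(g(u),\theta(u))$,*

*(a) $\mathbb E\log(1/\pi(\omega))\le Cq^2k$;*

*(b) $\Pr\big(h_\omega(u)\ge e^{-1/q}g^+(u)\big)\ge\frac12$ for every $u$;*

*(c) $\mathbb E\big(h_\omega(u)/g^+(u)\big)^q\le3$ for every $u$.*

*Proof.* Let $s=\lceil C_1q^2\rceil$, where $C_1$ is a large absolute constant. An index $\omega$ is a binary array $(\omega_{i,t,l})$ with finitely many ones. Here $1\le i\le k$ and $1\le l\le s$, and $t$ ranges over the elements of $2^{\mathbb Z}$ with $t\ge\theta_i$.

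Under $\pi$, the bits are independent with means $\pi_{i,t}=\theta_i/(2t)\le\frac12$. These means are summable, so $\pi$ is a positive probability distribution on such arrays.

Let $u=\sum_{i\in I}v_i$. For $t\ge\theta(u)$, let $F_t(u)$ be the fraction of $l$ for which $\sum_{i\in I}\omega_{i,t,l}$ is odd. Put $f(x)=(1-e^{-x})/2$, and let $t(y)$ be the power of two in $[y,2y)$. Define
$$h_\omega(u)=\sup\Big(\{\theta(u)\}\cup\big\{y\ge\theta(u):F_{t(y)}(u)\ge f(y/t(y))\big\}\Big).$$
This is finite because $F_t(u)=0$ for large $t$.

Given $g$, draw independent vectors $J_{t,l}=\sum_jN_j\,j\in\mathbb F_2^m$, where the $N_j$ are fresh independent Poisson variables with means $\Lambda_j/t$. Set $\omega_{i,t,l}=v_i\cdot J_{t,l}$. Since $\mathbb E\chi_u(J_{t,l})=e^{-g(u)/t}$,
$$sF_t(u)\sim\mathrm{Bin}\big(s,f(g(u)/t)\big).$$

*Part (a).* Each bit has mean $f(g(v_i)/t)\le\pi_{i,t}$. So $\omega$ has finitely many ones almost surely, and
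$$\mathbb E\log\frac1{\pi(\omega)}\le s\sum_i\sum_{t\ge\theta_i}\Big(\pi_{i,t}\log\frac1{\pi_{i,t}}+2\pi_{i,t}\Big)\le Csk.$$
The last step uses that $\pi_{i,t}$ decreases geometrically in $t\in2^{\mathbb Z}$.

*Part (b).* Put $y=e^{-1/q}g^+(u)$. If $y\le\theta(u)$, there is nothing to prove. Otherwise $g^+(u)=g(u)$. With $x=y/t(y)\in(\frac12,1]$, the mean of $F_{t(y)}(u)$ is
$$f(e^{1/q}x)\ge f\big(x+\tfrac1{2q}\big)\ge f(x)+\tfrac1{20q}.$$
Hoeffding's inequality gives $\Pr(F_{t(y)}(u)<f(x))\le e^{-s/(200q^2)}\le\frac12$.

*Part (c).* For $x\in[\frac12,1]$, $w>0$ and $p'\le f(e^{-w}x)$, we claim that
$$\Pr\big(\mathrm{Bin}(s,p')\ge sf(x)\big)\le e^{-cs\min(w,w^2)}.\tag{7}$$
For $w\le10$ this follows from Hoeffding's inequality, since $f(x)-p'\ge c'w$. For $w>10$, use $f(x)>\frac16$ and $p'\le e^{-w}$ to bound the probability by $2^se^{-sw/6}\le e^{-sw/12}$.

Now let $w\ge1/q$ and suppose that $h_\omega(u)>e^wg^+(u)$. Then the test defining $h_\omega(u)$ succeeds at one of the scales $t_i=2^i\,t(e^wg^+(u))$, $i\ge0$. At scale $t_0$, apply Eq. (7) with $x=e^wg^+(u)/t_0$ and exponent $w_0=w$. At scale $t_i$ with $i\ge1$, apply it with $x=\frac12$ and exponent $w_i=w+(i-1)\log2$.

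We have $\min(w_i,w_i^2)\ge w_i/q$. For large $C_1$ this gives
$$\Pr\big(h_\omega(u)>e^wg^+(u)\big)\le\sum_{i\ge0}e^{-3qw_i}\le3e^{-3qw}.$$
Integrating,
$$\mathbb E\big(h_\omega(u)/g^+(u)\big)^q\le e+\int_{1/q}^\infty3qe^{-2qw}\,dw=e+\tfrac32e^{-2}<3.\qquad∎$$

For the remaining lemmas assume $a>0$, and write $\langle\cdot\rangle$ for the average over the $K-1$ indices. Define
$$x_u=a_u^{-\beta},\quad\bar\mu=\langle x\rangle^{-1/\beta},\quad\zeta_u=1-\frac{x_u}{\langle x\rangle},\quad z_j=\sum_u\chi_u(j)\zeta_u,\quad\rho^2=\langle z^2\rangle.$$
We have $\Psi1=K1$, and $\Psi^2=KI$ on vectors of mean zero. Since $z=-\Psi\zeta$, it follows that
$$\langle z\rangle=0,\qquad\|\zeta\|_2\le\rho,\qquad\Psi^{-1}x=\frac{\langle x\rangle}K(1+z).\tag{8}$$

**Lemma A.2 (Basin of DNC).**

*(i) Convergence to DNC requires $\min_jz_j(0)>-1$.*

*(ii) For each $\kappa\in(0,\frac14]$ there are $\rho_0,\mu_0>0$, depending only on $\kappa$, such that the trajectory converges to DNC whenever*
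$$\min_jz_j(0)\ge-1+3\kappa,\qquad\rho(0)\le\rho_0,\qquad\bar\mu(0)\ge\mu_0.$$

*Proof.* Under DNC every mode diverges. So $\Psi^{-1}\xi=\Lambda>0$ by Proposition 2.1, and Eq. (8) gives (i).

For (ii), use the increasing time variable $\sigma=\log(\langle x(0)\rangle/\langle x\rangle)$, and put $\lambda_j=P_j/\langle P\rangle$. Eq. (2) gives $\frac d{dt}\Psi^{-1}x=-\beta P$. With primes denoting derivatives in $\sigma$, Eq. (8) then gives
$$z_j'=1+z_j-\lambda_j,\qquad\tfrac12(\rho^2)'=\rho^2-\langle\lambda z\rangle.\tag{9}$$

*Estimates for $\lambda$.* While $\rho\le\frac12$, expand $a_u=\bar\mu(1-\zeta_u)^{-1/\beta}$ to first order in $\zeta_u$. This gives
$$\lambda_j\propto e^{\nu(z_j+e_j)},\qquad\nu=\bar\mu/\beta\ge\mu_0,\qquad|e_j|\le C_2\rho^2,$$
for an absolute constant $C_2$. Since $\langle\lambda\rangle=1$ and $\langle z\rangle=0$, Jensen's inequality yields
$$\lambda_j\le e^{\nu(z_j+2C_2\rho^2)}.\tag{10}$$

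Put $\nu_0=16(1+C_2)$. Choose
$$\rho_0=\min\Big\{\kappa,\frac1{3\nu_0},\frac1{36C_2}\Big\},\qquad\mu_0=\max\{\nu_0,\,4\log(1/\kappa)\}.$$
We have $\langle\lambda\log\lambda\rangle\ge0$, and $\nu^{-1}\log\langle e^{\nu z}\rangle$ is nondecreasing in $\nu$. Also $e^y\ge1+y+y_+^2/2$, where $y_\pm=\max(\pm y,0)$. Hence, whenever $\rho\le1/\nu_0$,
$$\langle\lambda z\rangle+2C_2\rho^2\ge\frac1\nu\log\langle e^{\nu z}\rangle\ge\frac1{\nu_0}\log\Big(1+\frac{\nu_0^2}2\langle z_+^2\rangle\Big)\ge\frac{\nu_0}4\langle z_+^2\rangle.\tag{11}$$

*Shrinking barriers.* Put $d=\rho_0e^{-\kappa\sigma}$ and $b_j=(z_j(0)_-+\rho_0)e^{-\kappa\sigma}$. We claim that at all times
$$\rho<3d\qquad\text{and}\qquad z_j>-b_j\ \text{ for every }j.$$
These inequalities hold initially. Consider the first time at which one becomes an equality.

Suppose that $\rho=3d$. Then $\langle z_-^2\rangle\le\langle b^2\rangle\le4d^2$, so $\langle z_+^2\rangle\ge\rho^2/2$. Eqs. (9) and (11) give $\rho'\le-\rho$. Thus $(\rho-3d)'<0$, which is impossible at a first contact.

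Suppose instead that $z_j=-b_j$. Then $d\le b_j\le1-2\kappa$ and $2C_2\rho^2\le b_j/2$. Eqs. (9) and (10) give
$$(z_j+b_j)'\ge1-(1+\kappa)b_j-e^{-\mu_0b_j/2}.$$
The right side is concave in $b_j$, zero at $0$, and positive at $1-2\kappa$. So it is positive, which is again impossible.

Thus $|\zeta_u|\le3\rho_0e^{-\kappa\sigma}\le\frac12$ at all times. Some mode diverges by Proposition 2.1, so $\langle x\rangle\to0$ and $\sigma\to\infty$. Hence $\zeta\to0$, which is DNC. ∎

**Lemma A.3 (Noise near DNC).** *Let $a_u=\mu e^{w_u/\beta}$ with $\|w\|_2\le\frac14$, and put $\hat w_j=\sum_u\chi_u(j)w_u$. With absolute implied constants,*
$$1+z_j=\frac{1+\hat w_j+O(\|w\|_2^2)}{1+O(\|w\|_2)},\qquad\rho=O(\|w\|_2),\qquad\frac{\bar\mu}\mu=1+O(\|w\|_2).$$

*Proof.* Put $E_u=e^{-w_u}$. Then $|E_u-1+w_u|\le w_u^2$, and $\langle E\rangle$ lies between $e^{-\|w\|_2}$ and $e^{\|w\|_2}$. Since $\sum_u\chi_u(j)=-1$,
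$$1+z_j=-\frac1{\langle E\rangle}\sum_u\chi_u(j)E_u,$$
which gives the first estimate. The second follows from $\rho\le\sqrt2\,\|\zeta\|_2\le\sqrt2\,\|E-1\|_2/\langle E\rangle$. The third follows from $\bar\mu=\mu\langle E\rangle^{-1/\beta}$ and $1/\beta\le3$. ∎
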